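\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Ind}{\mathbf{I}_m}
\newcommand{\Simp}{\mathbb{S}^{m-1}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\Dam}{\mathbf{CD}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{A Logistic Inequality for a Replicator Equation in Parallel Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bagdasaryan, Kalampakas and Saburov model the distribution $\bx$ of toxic neurotransmitters over parallel synaptic links by a discrete-time replicator equation. Link $k$ suffers the damage $\ell(x_k/p_k)$, where $\bp$ is a positive distribution and $\ell$ is nonnegative, convex, strictly increasing and continuously differentiable. For step sizes below an explicit threshold, their main theorem lists the fixed points and shows that $\bp$ is the only Nash equilibrium, the only stable fixed point, and the limit of every interior orbit. We give a short, self-contained proof of the whole theorem on the whole range of step sizes. Replacing the cumulative damage by its minimum value decouples the links, and shows in one line that $a=\min_k x_k/p_k$ grows in each step to at least $a+ca(1-a)$, with an explicit $c>0$. Stability and convergence both follow from this inequality, and so does a geometric rate for interior orbits.
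\end{abstract}

\begin{highlights}
\item Under the hypotheses of Bagdasaryan, Kalampakas and Saburov, one scalar inequality gives invariance of the simplex, stability of the optimum, and convergence of interior orbits;
\item No pairwise comparison of links and no analysis of limit points is needed;
\item Under the same hypotheses, interior orbits converge at an explicit geometric rate.
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

One neuron may signal to another through many \textit{synaptic links}, and toxic neuropeptides or neurotransmitters are thought to damage the links that carry them. Bagdasaryan, Kalampakas and Saburov (see \cite{BKS}) treat this damage as congestion in a \textit{parallel network}, and let the distribution of the toxic substance evolve by a \textit{discrete-time replicator equation}. Their main theorem concerns networks in which link $k$ suffers the damage $\ell(x_k/p_k)$, for a positive distribution $\bp$ and a single nonnegative, convex, strictly increasing $C^1$ function $\ell$. It describes the fixed points, the Nash equilibria and the long-run behavior of the equation when the step size is below an explicit threshold. We restate it as Theorem~\ref{thm:main}.

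Replicator equations on congested networks have been studied in several forms. In continuous time, interior trajectories converge to Wardrop equilibria (see \cite{MM}). In discrete time, convergence to the set of equilibria is known for general congestion games when the step sizes vanish suitably (see \cite{KDB}). For a differently normalized map, relative entropy gives asymptotic stability under suitable step size rules (see \cite{Avr}). These results do not supply the explicit range of constant step sizes in Theorem~\ref{thm:main}. Nearer to the present setting are the note \cite{BKSnote} on Wardrop optimal networks and the Lyapunov function analysis of similar-order preserving mappings in \cite{Sab}.

The only complete proof of Theorem~\ref{thm:main} that we know of is the one in \cite{BKS}. It compares the ratios $x_k/p_k$ in pairs to show that their order is preserved, and builds one Lyapunov function for each link. It then deduces that the orbit converges, separates the orbit from the boundary, and identifies the limit from the list of fixed points. Stability takes a further argument, based on a two-sided comparison of the distance to $\bp$ with the spread of the ratios.

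In this paper, we replace these steps by a single \textit{logistic inequality} for the smallest ratio. The links interact only through the cumulative damage, and the cumulative damage is smallest at $\bp$. Substituting this smallest value bounds each new ratio from below by an increasing function of the old ratio alone. Lower bounds suffice, because the total mass is one.

The ingredients have precedents. The optimality of $\bp$ is recorded in \cite{BKS}, although it is not used in the analysis of the dynamics there. That paper also observes that the smallest ratio does not decrease, and its order preservation rests on the same derivative bound that we use. Comparison with a scalar recursion is a standard device, and bounding the distance between two probability vectors by a minorization is familiar from Doeblin's argument for Markov chains. Our contribution is to use optimality to decouple the equation, so that the smallest ratio controls the whole orbit. No result from the cited papers is used in the proofs.

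\section{Wardrop's Principles and the Synapses Optimum}\label{sec:model}

We follow the notation of \cite{BKS}. The links are indexed by $\Ind=\{1,\dots,m\}$, and a \textit{distribution} is a point of the simplex $\Simp=\{\bx\in\mathbb{R}^m_+:\sum_k x_k=1\}$. We write $\supp(\bx)=\{k:x_k>0\}$ and $\|\bx\|_1=\sum_k|x_k|$, and we call $\bx$ \textit{interior} if $\supp(\bx)=\Ind$.

Fix an interior distribution $\bp$, put $\bar p=1/\min_k p_k$, and let
\[
\ell:[0,\bar p]\to[0,\infty)
\]
be \textit{convex, strictly increasing and continuously differentiable}. For $\bx\in\Simp$, the ratios $z_k=x_k/p_k$ lie in $[0,\bar p]$ and satisfy $\sum_k p_kz_k=1$. The \textit{damage} of link $k$ is $\ell(z_k)$, and the \textit{cumulative damage} is
\[
\Dam(\bx)=\sum_{k=1}^m x_k\ell(z_k).
\]

Wardrop's two principles (see \cite{War}) take the following form in \cite{BKS}. A \textit{neurotransmitter equilibrium} is a distribution that damages all links equally, and a \textit{synapses optimum} is one that minimizes $\Dam$. The \textit{price of cognition} is the ratio of their cumulative damages.

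Both principles select $\bp$. Indeed, equal damages mean equal ratios, that is, $\bx=\bp$. Next, $F(z)=z\ell(z)$ is strictly convex, because $F'(z)=\ell(z)+z\ell'(z)$ is strictly increasing. Hence Jensen's inequality gives
\begin{equation}\label{eq:opt}
\Dam(\bx)=\sum_{k=1}^m p_kF(z_k)\ \geq\ F(1)=\ell(1),
\end{equation}
with equality exactly when $\bx=\bp$. So the price of cognition is $1$, and $\bp$ is the unique \textit{neurotransmitters-synapses optimum}.

\section{The Replicator Equation in a Parallel Neural Network}\label{sec:rep}

For a parameter $\varepsilon<0$, the replicator equation of \cite{BKS} is the map
\begin{equation}\label{eq:rep}
(\Rep(\bx))_k=x_k\bigl[1+\varepsilon\bigl(\ell(z_k)-\Dam(\bx)\bigr)\bigr],\qquad k\in\Ind .
\end{equation}
We denote its $n$th iterate by $\Rep^{(n)}$ and its set of fixed points in $\Simp$ by $\mathbf{Fix}(\Rep)$.

\begin{definition}[Nash Equilibrium]
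We say that $\bx\in\Simp$ is a \textit{Nash equilibrium} if
$\varepsilon\sum_k x_k\ell(x_k/p_k)\geq\varepsilon\sum_k y_k\ell(x_k/p_k)$ for every $\by\in\Simp$.
\end{definition}

Let $\mathbf{e}_1,\dots,\mathbf{e}_m$ be the vertices of the simplex, and set
\[
\mu=\max_{z\in[0,\bar p]}F'(z),\qquad
\bp_\alpha=\frac{\sum_{i\in\alpha}p_i\mathbf{e}_i}{\sum_{i\in\alpha}p_i}\quad(\emptyset\neq\alpha\subset\Ind).
\]
Note that $\mu\geq F'(1)\geq\ell(1)>0$.

\begin{atheorem}[Bagdasaryan, Kalampakas and Saburov \cite{BKS}]\label{thm:main}
Let $\bp$ and $\ell$ be as in Section~\ref{sec:model}, and let $\varepsilon\in(-\frac1\mu,0)$. Then:
\begin{description}
\item[$(i)$] $\mathbf{Fix}(\Rep)=\{\bp_\alpha:\emptyset\neq\alpha\subset\Ind\}$;
\item[$(ii)$] $\bp$ is a Nash equilibrium, and there is no other;
\item[$(iii)$] $\bp$ is a stable fixed point, and there is no other;
\item[$(iv)$] $\Rep^{(n)}(\bx)\to\bp$ for every interior distribution $\bx$.
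\end{description}
\end{atheorem}

The further conditions $\varepsilon>-1$ and $\ell(0)=0$ that appear in \cite{BKS} are not needed. From now on we assume the hypotheses of Theorem~\ref{thm:main} and put
\[
h=-\varepsilon,\qquad c=h\bigl(\ell(1)-\ell(0)\bigr),\qquad\text{so that}\quad 0<c\leq h\mu<1 .
\]

\subsection{A Lyapunov Function}

Our Lyapunov function is the smallest ratio
\[
a(\bx)=\min_{k\in\Ind}\frac{x_k}{p_k}.
\]
It is continuous on $\Simp$, takes values in $[0,1]$, is positive at interior points, and equals $1$ at $\bp$.

\begin{proposition}[Logistic Inequality]\label{prop:logistic}
Let $\bx\in\Simp$ and $a=a(\bx)$. Then $\Rep(\bx)\in\Simp$ and
\[
a(\Rep(\bx))\geq a+ca(1-a).
\]
\end{proposition}

\begin{proof}
The function $g(z)=z+hz(\ell(1)-\ell(z))$ is increasing on $[0,\bar p]$, since $g'=1+h\ell(1)-hF'\geq1-h\mu>0$. For every $k$ we therefore have
\begin{equation}\label{eq:chain}
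\frac{(\Rep(\bx))_k}{p_k}=z_k+hz_k\bigl(\Dam(\bx)-\ell(z_k)\bigr)\geq g(z_k)\geq g(a)\geq a+ca(1-a).
\end{equation}
The first inequality follows from \eqref{eq:opt}, the second from $z_k\geq a$, and the third from the convexity bound $\ell(a)\leq(1-a)\ell(0)+a\ell(1)$. In particular, the coordinates of $\Rep(\bx)$ are nonnegative. By \eqref{eq:rep}, their sum is $1+\varepsilon(\Dam(\bx)-\Dam(\bx))=1$.
\end{proof}

\subsection{Asymptotic Stability}

\begin{definition}[Stable Point]
A fixed point $\bq$ is \textit{stable} if, for each neighborhood $U$ of $\bq$ in $\Simp$, all orbits that start close enough to $\bq$ stay in $U$.
\end{definition}

The next estimate contains both the stability of $\bp$ and the convergence of interior orbits.

\begin{proposition}\label{prop:rate}
Let $\bx\in\Simp$ and $a=a(\bx)$. Then for all $n\geq0$,
\[
\|\Rep^{(n)}(\bx)-\bp\|_1\leq2(1-a)(1-ca)^n .
\]
\end{proposition}

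\begin{proof}
Put $a_n=a(\Rep^{(n)}(\bx))$. By Proposition~\ref{prop:logistic}, this sequence is nondecreasing and
\[
1-a_{n+1}\leq(1-ca_n)(1-a_n)\leq(1-ca)(1-a_n).
\]
Thus $1-a_n\leq(1-a)(1-ca)^n$. Any $\by\in\Simp$ has the same total mass as $\bp$ and satisfies $p_k-y_k\leq(1-a(\by))p_k$, so
\begin{equation}\label{eq:dist}
\|\by-\bp\|_1=2\sum_{k=1}^m\max\{p_k-y_k,0\}\leq2\bigl(1-a(\by)\bigr).
\end{equation}
Now take $\by=\Rep^{(n)}(\bx)$.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:main}}

$(i)$ By \eqref{eq:rep}, $\bx$ is fixed if and only if $\ell(z_k)=\Dam(\bx)$ for all $k\in\supp(\bx)$. Since $\Dam(\bx)$ is a weighted mean of these damages, this holds if and only if they are all equal. As $\ell$ is injective, this says that $z_k$ is constant on $\supp(\bx)$, that is, $\bx=\bp_{\supp(\bx)}$.

\medskip
$(ii)$ The Nash condition is linear in $\by$, so it is enough to test it at the vertices. As $\varepsilon<0$, it says that $\ell(z_k)\geq\Dam(\bx)$ for all $k$. This holds at $\bp$. Conversely, together with \eqref{eq:opt} it gives $\ell(z_k)\geq\ell(1)$, and so $x_k\geq p_k$, for all $k$. Both vectors have total mass one, hence $\bx=\bp$.

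\medskip
$(iii)$ and $(iv)$ If $\bx$ is interior, then $0<1-ca(\bx)<1$, and Proposition~\ref{prop:rate} gives $(iv)$. The same proposition keeps the whole orbit of $\bx$ within distance $2(1-a(\bx))$ of $\bp$. This bound tends to $0$ as $\bx\to\bp$, so $\bp$ is stable. Any other fixed point $\bq$ has a neighborhood $U$ whose closure omits $\bp$. There are interior points arbitrarily close to $\bq$, and their orbits leave $U$ by $(iv)$. Hence $\bq$ is not stable. \qed

\medskip
We add two remarks, neither of which is needed for Theorem~\ref{thm:main}.

\begin{remark}[Boundary Orbits]
Let $\alpha=\supp(\bx)$ and $s=\sum_{i\in\alpha}p_i$. On the face spanned by $\{\mathbf{e}_i:i\in\alpha\}$, the map $\Rep$ is the replicator equation for the distribution $\bp_\alpha$ and the damage function $\ell(z/s)$. Since $\frac{d}{dz}\bigl(z\ell(z/s)\bigr)=F'(z/s)\leq\mu$, the hypothesis on $\varepsilon$ is inherited. So the orbit of every $\bx\in\Simp$ converges geometrically to $\bp_{\supp(\bx)}$. This recovers \cite[Proposition~2]{BKS}, with a rate.
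\end{remark}

\begin{remark}[The Role of Convexity]
Suppose that $\ell$ satisfies all our hypotheses except convexity. Then \eqref{eq:opt} is no longer available, but the same method still proves $(i)$--$(iv)$. Let $a=a(\bx)$. Every link has damage at least $\ell(a)$, and some link $j$ has $z_j\geq1$ and hence $x_j\geq1/\bar p$. Therefore
\[
\Dam(\bx)\geq d:=\ell(a)+\bigl(\ell(1)-\ell(a)\bigr)/\bar p .
\]
With $d$ in place of $\ell(1)$ in the definition of $g$, the first two inequalities of \eqref{eq:chain} give $\Rep(\bx)\in\Simp$ and
\[
a(\Rep(\bx))\geq a+ha\bigl(\ell(1)-\ell(a)\bigr)/\bar p .
\]
So $a_n$ is nondecreasing, and its limit $a_*$ satisfies $a_*(\ell(1)-\ell(a_*))=0$. For interior $\bx$ this forces $a_*=1$, and $(iii)$ and $(iv)$ follow from \eqref{eq:dist} as before. A Nash equilibrium satisfies $\ell(a)\geq\Dam(\bx)\geq d$, so $a=1$ and $\bx=\bp$. The rest of the proof is unchanged.
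\end{remark}

\section{Conclusion}

In the model of \cite{BKS}, with $\ell$ as in Section~\ref{sec:model} and $-1/\mu<\varepsilon<0$, the optimality of $\bp$ also explains its stability. The cumulative damage never falls below its value at $\bp$, so the smallest ratio $x_k/p_k$ grows at least logistically. The single chain of inequalities \eqref{eq:chain} then shows that the equation preserves the simplex, that $\bp$ is stable, and that interior orbits approach $\bp$ at an explicit geometric rate.

\end{document}
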